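# The Radius of Convergence of the Fixed Point Method for Network Flow Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how close to a user equilibrium Krylatov's fixed point iteration (Newton's method with full steps) must start in order to converge. Consider networks with a single origin-destination pair, at most $n$ links, delays satisfying $t'>0$ and $|t''|\le Lt'$, and equilibrium flow at least $\lambda\ge0$ on every link. Up to absolute constant factors, the worst-case Euclidean radius of convergence is $L^{-1}\min\{1,\sqrt{1/n+L\lambda}\}$. The matching example is a network with nonconvex delays that amplifies a small error until the iteration cycles. For $\lambda\ge1/L$, the radius is at least $1/(100L)$ regardless of the size, the topology, and the slopes of the delays. With many origin-destination pairs, the radius can be exponentially small even when all routes are heavily loaded.

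**Keywords:** *user equilibrium, fixed point, Newton's method, radius of convergence, electrical network*

## INTRODUCTION

According to Wardrop's first principle [17], a flow is in user equilibrium when it uses only the quickest routes. If the delay on each link increases with the flow on that link, the equilibrium minimizes a separable convex function [4].

For parallel routes, Krylatov [11] represented the equilibrium as the fixed point of an explicit mapping. The mapping replaces each delay by its tangent and solves the resulting assignment problem, so its iteration is Newton's method with full steps in the form of [9]. He proved quadratic convergence in some $\delta$-neighborhood of the equilibrium. In [12], he extended the approach to separable convex programs with linear equality constraints, with an application to networks of arbitrary topology.

The error estimate (38) of [11] has an unusual feature. It involves only the ratio of the second derivative of each delay to the first derivative of the *same* delay. Neither the number of routes nor the ratio of slopes on different routes appears. The estimate is derived under the requirement that the set of used routes has already been found.

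The general theory of Newton's method does not share this feature. The classical radius of convergence [16] depends on the norm of the inverse Hessian. The condition $|t''|\le Lt'$ corresponds to quasi-self-concordance [2], and the regions of quadratic convergence for that class in [5, 15] also involve the least eigenvalue of the Hessian. The resulting guarantees deteriorate as the slopes of different links move apart. On the other hand, the experiments in [13] with a Newton-type solver for undirected single-commodity networks show no growth of the number of steps with the network size.

In this article, we find how far the estimate of [11] extends. Suppose that there is one origin-destination pair, that there are at most $n$ links, that $t_i'>0$ and $|t_i''|\le Lt_i'$, and that all equilibrium link flows are at least $\lambda$. We prove that the largest Euclidean radius guaranteeing convergence has the order

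$$\frac1L\min\Big\{1,\sqrt{\frac1n+L\lambda}\Big\}.$$

We also obtain the order of the radius in every $\ell_p$-norm. The requirement on the used routes turns out to be unnecessary for parallel routes. In general networks, the emptying of links can cost a factor $\sqrt n$, and it is the only cause of a loss.

The two main ingredients are an example and a size-independent estimate for electrical flows. In the example, a group of links acts in series at one step and in parallel at the next, which recalls the switching in a Marx generator. The estimate is related to the localization theorem of Schild, Rao, and Srivastava [14], which bounds the entrywise absolute value of the electrical projection in an energy norm with a polylogarithmic loss. We need a bilinear estimate that controls the maximum norm with an absolute constant. Its proof borrows the idea of a Carleson-type norm from Koch and Tataru [10] and that of a monotone interaction functional from Glimm [7]. The cycle argument of Section 1 is in the spirit of [8]. A contrast between one and many origin-destination pairs is known for the sensitivity of equilibria [6].

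Section 1 states the problem and gives an elementary bound. Section 2 treats loaded networks. Section 3 contains the example and the sharp radius. Section 4 concerns several origin-destination pairs.

## 1. A USER EQUILIBRIUM IN AN ARBITRARY NETWORK

Take a directed graph with $n$ links, one origin, and one destination, in which every link lies on a route. Let $\mathcal F$ be the set of nonnegative link flows of a given value $F>0$. We assume that, for some $L>0$,

$$t_i\in C^2(\mathbb R^+),\qquad t_i\ge0,\qquad t_i'>0,\qquad |t_i''|\le Lt_i',\qquad i=\overline{1,n}.\tag{1}$$

The *user equilibrium* $f^*$ is the unique minimizer of $\sum_i\int_0^{f_i}t_i(x)\,dx$ on $\mathcal F$. We study the process

$$f^{k+1}=\Phi(f^k),\qquad \Phi(f)=\arg\min_{g\in\mathcal F}\sum_{i=1}^n\Big[t_i(f_i)(g_i-f_i)+\frac12t_i'(f_i)(g_i-f_i)^2\Big],\tag{2}$$

where $f^0\in\mathcal F$. For parallel routes, $\Phi$ is the mapping of [11]. Multiplying all flows by $L$ and replacing $t_i(x)$ by $t_i(x/L)$ reduces the problem to $L=1$. **We take $L=1$ in the proofs of all theorems.**

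A *circulation* is a vector in $\mathbb R^n$, with entries of any sign, that is conserved at every node. A *cycle* is the signed incidence vector of a simple cycle of the underlying undirected graph. By flow decomposition [1], for $f,g\in\mathcal F$ we can write

$$g-f=\sum_c w_c\,c,\qquad w_c>0,\tag{3}$$

with at most $n$ cycles, so that $c_i(g_i-f_i)>0$ whenever $c_i\ne0$. In particular, $f+w_cc$ and $g-w_cc$ belong to $\mathcal F$.

**Theorem 1.** *Assume (1), and let every cycle have at most $\ell$ links, $\ell\ge2$. If $\|f^0-f^*\|_2\le1/(2L\sqrt\ell)$, then*

$$\|f^{k+1}-f^*\|_2\le L\sqrt\ell\,\|f^k-f^*\|_2^2,\qquad k\ge0.$$

*Proof.* Let $e=f-f^*$ and $e^+=\Phi(f)-f^*$, where $\|e\|_\infty\le1/2$. Define $r_i$ by

$$t_i(f_i)+t_i'(f_i)(e_i^+-e_i)-t_i(f_i^*)=t_i'(f_i)(e_i^+-r_i).$$

By (1), $\ln t_i'$ is 1-Lipschitz, so Taylor's formula gives $|r_i|\le\frac12\exp(|e_i|)\,e_i^2\le e_i^2$.

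Decompose $e^+$ as in (3). For each cycle $c$, the optimality of $f^*$ and of $\Phi(f)$ yields

$$\sum_ic_i\,t_i'(f_i)(e_i^+-r_i)\le0.$$

Hence $c$ contains a link with $|e_i^+|\le|r_i|$. The weights of the cycles through link $i$ add up to $|e_i^+|$, and so $\sum_cw_c\le\|r\|_1\le\|e\|_2^2$. Therefore $\|e^+\|_2\le\sqrt\ell\,\|e\|_2^2$, and induction finishes the proof. □

For parallel routes we may take $\ell=2$, and no assumption on the used routes is needed. In general, Theorem 1 guarantees the radius $1/(2L\sqrt n)$.

## 2. A USER EQUILIBRIUM IN A LOADED NETWORK

One step of (2) can spread an error along a long cycle and increase its Euclidean norm greatly. We show that this does not prevent convergence when the links are sufficiently loaded.

**Theorem 2.** *Assume (1). Let $\delta=\|f^0-f^*\|_2<1/(100L)$, and let $f_i^*\ge100L\delta^2$ for all $i$. Then*

$$\|f^k-f^*\|_\infty\le\frac{(100L\delta)^{2^k}}{100L},\qquad k\ge0.$$

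*For increasing delays, the conditions on derivatives in (1) are needed only where $|x-f_i^*|\le\delta$.*

*Proof.* We may assume that $\delta>0$. Parts (I)–(IV) construct a norm in which the error is squared at each step, and part (V) applies it.

**(I) Potentials.** Put $R_i=t_i'(f_i^*)$. Let $\Pi$ be the projection onto the circulations that is orthogonal for the scalar product $\sum_iR_ia_ib_i$.

Replace link $i$ by a segment of length $R_i$, and call the resulting metric graph $\Gamma$. Derivatives are taken in the direction of the links, and $dx$ denotes length. We identify a vector in $\mathbb R^n$ with a function that is constant on each segment. Products and absolute values of vectors are taken componentwise.

Choose a node $o$, the *ground*. Let $H$ consist of the continuous functions on $\Gamma$ that vanish at $o$ and are absolutely continuous on each segment, with square integrable derivative. By a *measure* we mean a finite nonnegative measure on $\Gamma\setminus\{o\}$. The *potential* $G\nu\in H$ of a measure $\nu$ is defined by

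$$\int(G\nu)'\varphi'\,dx=\int\varphi\,d\nu,\qquad\varphi\in H.$$

Write $G_z$ for the potential of a unit mass at $z$. Then

$$G\nu(z)=\int G_z\,d\nu,\qquad\int G\alpha\,d\beta=\int G\beta\,d\alpha.$$

We use three standard facts; see [3] for background. The first is integration by parts, the second follows from the first, and the third is the maximum principle.

(a) A function in $H$ is a potential if and only if it is Lipschitz, it is concave on each segment, and the sum of its outgoing slopes at each node other than $o$ is nonpositive. Its measure is minus the second derivative inside the segments and minus that sum at the nodes. In particular, potentials that differ by a constant on an open set have the same measure there.

(b) If $P_1,P_2$ are potentials and $s\ge0$, then $\min\{P_1,s+P_2\}$ is a potential.

(c) Potentials are nonnegative. If $\nu\ne0$, then $G\nu$ attains its maximum on the support of $\nu$.

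**(II) Two norms.** Write $e^k=f^k-f^*$. Choose weights $m_i>0$ such that

$$\sum_im_i=1,\qquad(e_i^0)^2\le1.01\,\delta^2m_i.\tag{4}$$

Let $\mu$ place mass $m_i$ at the midpoint $x_i$ of segment $i$, and put $V=G\mu$. By (a) and (c), on segment $i$ we have

$$V(x)\ge\tfrac12m_i\cdot(\text{distance along the segment from $x$ to its nearer end}).\tag{5}$$

Together with (a), this shows that $V>0$ away from $o$. For $a\in\mathbb R^n$, define

$$X(a)=\sup_{o,\,z}\frac1{V(z)}\int|a|\,|G_z'|\,dx,\qquad Y(a)^2=\sup_{o,\,z,\,s}\frac1{s^2}\int_{\{V\le s\}}G_z\,a^2\,dx.$$

Here $o$ runs over all nodes, $z\in\Gamma\setminus\{o\}$, and $s>0$; both $G$ and $V$ depend on $o$. The quantities $X$ and $Y$ are homogeneous, subadditive, and monotone in $|a|$. We claim that

$$X(m)\le4,\qquad Y(m)\le3.\tag{6}$$

Since all $m_i>0$, this also shows that $X$ and $Y$ are finite norms.

On segment $i$, the function $G_z$ is nonnegative and concave. Its maximum there is at most $2G_z(x_i)$, and its total variation is at most $4G_z(x_i)$. Since $\sum_im_iG_z(x_i)=V(z)$, we get $X(m)\le4$.

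By (5), the part of segment $i$ on which $V\le s$ has length at most $4s/m_i$. Thus

$$\int_{\{V\le s\}}G_z\,m^2\,dx\le\sum_i m_i^2\cdot\frac{4s}{m_i}\cdot2G_z(x_i)=8sV(z).$$

By (c), the left-hand side is largest at a point $z$ with $V(z)\le s$. Hence $Y(m)^2\le8$, which proves (6).

**(III) The main inequality.** We prove that

$$X(a^2)\le16\,Y(a)^2.\tag{7}$$

Fix $a\ne0$, $o$, and $z$, and put $U=G_z$. For measures $\alpha,\beta$, let

$$K(\alpha,\beta)=\iint\min\{U(x),U(y)\}\,d\alpha(x)\,d\beta(y).$$

By (b), for each $y$ there is a measure $\kappa_y$ with $G\kappa_y=\min\{U,U(y)\}$. Consequently,

$$K(\alpha,\beta)=\int\Big(\int G\alpha\,d\kappa_y\Big)d\beta(y).\tag{8}$$

Thus $K$ is nondecreasing in $G\alpha$ and, by symmetry, in $G\beta$. If $y\ne z$ is interior to a segment, then $U$ is linear near $y$, and (a) gives

$$\kappa_y(\{y\})=|U'(y)|.\tag{9}$$

Define $\mu_s$ by $G\mu_s=\min\{V,s\}$, and put $Q(s)=K(\mu_s,\mu_s)$. The function $Q$ is nondecreasing and, since $\mu$ has total mass one,

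$$0\le Q(s)\le K(\mu,\mu)\le\int U\,d\mu=V(z).\tag{10}$$

Fix $s>0$. Let $\nu$ have density $a^2/(8sY(a)^2)$ on $\{s<V\le2s\}$ and vanish elsewhere. The definition of $Y$ gives $G\nu\le s/2$. Using (b), define $\beta$ by

$$G\beta=\min\{V,\ s/2+G\nu\}.$$

Then $G\mu_{s/2}\le G\beta\le G\mu_s$. On the open set $\{V>s\}$, which carries $\nu$, we have $G\beta=s/2+G\nu$. Hence $\beta\ge\nu$ by (a).

The difference $G\mu_s-G\mu_{s/2}$ is nonnegative everywhere and equals $s/2$ on $\{V>s\}$. From (8) and (9) we obtain

$$\begin{aligned}Q(s)-Q(s/2)&\ge K(\mu_s,\beta)-K(\mu_{s/2},\beta)\\&\ge\frac s2\int|U'|\,d\nu=\frac1{16\,Y(a)^2}\int_{\{s<V\le2s\}}a^2|U'|\,dx.\end{aligned}$$

Summation over $s=2^j$, $j\in\mathbb Z$, together with (10), proves (7).

**(IV) The projection.** We prove that, for every $r\in\mathbb R^n$,

$$\|\Pi r\|_\infty\le\|r\|_\infty+X(r),\qquad Y(\Pi r)\le4X(r)+4Y(r).\tag{11}$$

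Abbreviate $X=X(r)$ and $Y=Y(r)$, and fix a ground. The vector $r-\Pi r$ has zero integral around every cycle, so it equals $v'$ for some $v\in H$. As $\Pi r$ is a circulation,

$$\int v'\varphi'\,dx=\int r\varphi'\,dx,\qquad\varphi\in H.\tag{12}$$

Taking $\varphi=G_z$ shows that $|v|\le XV$ on $\Gamma$.

For the first inequality, let $o$ and $z$ be the ends of link $i$. Since $G_z(z)=\int(G_z')^2dx\ge G_z(z)^2/R_i$, we have $V(z)=\int G_z\,d\mu\le G_z(z)\le R_i$. Therefore $|v'|=|v(z)|/R_i\le X$ on that link.

For the second inequality, fix any $o$ and $s$. Let $\nu$ have density $(v')^2$ on $\{V\le s\}$ and vanish elsewhere. We estimate $M=\max G\nu$, and may assume that $M>0$. By (c), $M=G\nu(z)$ for some $z$ with $V(z)\le s$.

Let $w\ge0$ be the voltage produced by a unit current entering at $z$ when both $o$ and the set $\{V\ge2s\}$ are grounded. Then $w=G_z-G\omega$, where the measure $\omega$ records the current absorbed at the finitely many boundary points of that set. (If the set is empty, then $\omega=0$.) In particular, $w\le G_z$, and

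$$2s\,\omega(\Gamma)=\int V\,d\omega=\int G\omega\,d\mu\le\int G_z\,d\mu=V(z)\le s.\tag{13}$$

It follows that

$$W:=\int w\,(v')^2dx\ge\int w\,d\nu=M-\int G\nu\,d\omega\ge M/2.$$

Substitution of $\varphi=wv$ in (12) gives

$$W=\int rwv'\,dx+\int rvw'\,dx-\frac12\int(v^2)'w'\,dx.$$

Recall that $w$ vanishes on $\{V\ge2s\}$ and that $|v|\le2sX$ on $\{V\le2s\}$. By the Cauchy–Schwarz inequality and (13), the three terms satisfy

$$\int rwv'\,dx\le\sqrt W\Big(\int_{\{V\le2s\}}G_z\,r^2dx\Big)^{1/2}\le2sY\sqrt W,$$

$$\int rvw'\,dx\le2sX\cdot X\Big(V(z)+\int V\,d\omega\Big)\le4s^2X^2,$$

$$-\frac12\int(v^2)'w'\,dx=\frac12\int v^2d\omega-\frac12v(z)^2\le s^2X^2.$$

Hence $\sqrt W\le s(2Y+\sqrt5X)$ and $\sqrt M\le s(3Y+4X)$. The vector $v'$ does not depend on the ground, so $Y(v')\le3Y+4X$. Since $\Pi r=r-v'$, this proves (11).

**(V) The iteration.** Put $N(a)=\max\{\|a\|_\infty,4Y(a)\}$. By (6) and (11),

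$$|r|\le m\quad\Longrightarrow\quad N(\Pi r)\le112.\tag{14}$$

Next, suppose that $|r|\le|ab|$, where $\|a\|_\infty\le Z$ and $X(a^2)\le Z^2$. Then $\|r\|_\infty\le ZN(b)$ and $Y(r)\le ZN(b)/4$. Moreover, (7) gives $X(r)\le\sqrt{X(a^2)X(b^2)}\le ZN(b)$. Therefore (11) yields

$$N(\Pi r)\le20\,Z\,N(b).\tag{15}$$

By (7), we can always take $Z=N(a)$. For $a=e^0$, we can take $Z=2.01\delta$ by (4) and (6).

Suppose that $\|e^k\|_\infty\le\delta$. For the moment, define $e^{k+1}$ by (2) without the nonnegativity constraints. Since $f^*>0$, we have $\sum_ic_it_i(f_i^*)=0$ for every cycle. The optimality conditions therefore read $e^{k+1}=\Pi(r^{(1)}+r^{(2)})$, where

$$r_i^{(1)}=\Big(1-\frac{t_i'(f_i^k)}{R_i}\Big)e_i^{k+1},\qquad r_i^{(2)}=\frac{t_i(f_i^*)-t_i(f_i^k)+t_i'(f_i^k)e_i^k}{R_i}.$$

Between $f_i^*$ and $f_i^k$ we have $|t_i''|\le\exp(\delta)R_i\le1.02R_i$. Thus

$$|r^{(1)}|\le1.02\,|e^ke^{k+1}|,\qquad|r^{(2)}|\le0.51\,(e^k)^2.$$

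Write $N_k=N(e^k)$. For $k=0$, relations (4), (14), and (15) give $N_1\le42\delta N_1+58\delta^2$. Hence $N_1\le100\delta^2\le\delta$. For $k\ge1$ and $N_k\le\delta$, relation (15) gives

$$N_{k+1}\le21N_kN_{k+1}+11N_k^2,$$

so that $N_{k+1}\le100N_k^2\le N_k$.

By induction, $\|e^{k+1}\|_\infty\le100\delta^2\le\min_if_i^*$ at every step. The omitted constraints are thus satisfied, and our sequence is the sequence (2). Finally, $100N_k\le(100\delta)^{2^k}$ for $k\ge1$. This proves Theorem 2. □

**Corollary.** *Let $t_i(x)=a_i+b_ix^{q_i}$ be BPR delays with $a_i\ge0$, $b_i>0$, and $1\le q_i\le q$. If $f_i^*\ge\lambda>0$ for all $i$, then (2) converges quadratically whenever $\|f^0-f^*\|_2<\lambda/(200q)$.*

Indeed, the derivative conditions hold for $x\ge\lambda/2$ with $L=2q/\lambda$.

## 3. A NETWORK THAT AMPLIFIES THE ERROR

We now show that the factor $\sqrt n$ from Theorem 1 and the load condition of Theorem 2 both have the right order.

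**Theorem 3.** *There is an absolute constant $C_0$ with the following property. For all $L>0$, $0<\varepsilon\le1$, and integers $q\ge1$, there are an acyclic network with one origin-destination pair, delays satisfying (1), and a point $f^0\in\mathcal F$ such that:*

- *the network has at most $2q+C_0/\varepsilon$ links, and $f_i^*\ge\varepsilon/L$ for all $i$;*
- *$f^0$ differs from $f^*$ on only $2q$ links, by at most $C_0L^{-1}\sqrt{\varepsilon/q}$ on each;*
- *the process (2) reaches an attracting orbit of period two.*

*For $\varepsilon=1$, all $f_i^*$ can be made arbitrarily large.*

*Proof.* We choose the nonlinearities, build the network, simplify the Newton step, and then follow the trajectory.

**(I) The nonlinearities.** Fix a smooth even function $\chi$, nondecreasing on $\mathbb R^+$, with $\chi(y)=0$ for $|y|\le1/20$ and $\chi(y)=1$ for $|y|\ge1/10$. Let $B\ge20$ bound $|\chi'|$ and $|\chi''|$. Put

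$$\tau_{\eta,h}(y)=y-\eta\,\chi(y/h),\qquad\tau_*(y)=y+B\,\operatorname{sgn}(y)\,\chi\big(y/(4B)\big).$$

The function $\tau_*$ satisfies $\tau'>0$ and $|\tau''|\le\tau'$. So does $\tau_{\eta,h}$, provided that

$$0<\eta\le\min\{h,h^2\}/(2B).\tag{16}$$

Condition (16) also gives $\eta<h/20$, so $\tau_{\eta,h}(y)=y$ near $y=\eta$.

For an integer $S\ge0$, put $I_s=(2/3)^{S+1-s}B$, $s=\overline{1,S+1}$. If $\varepsilon=1$, take $S=0$. Otherwise, take the largest $S$ for which $I_1\ge8\varepsilon$. In both cases $8\varepsilon\le I_1\le B\varepsilon$. For $s=\overline{1,S}$, let $M_s$ be the least odd integer that is at least $2B^2/I_s$. Put

$$\eta_s=\frac{3I_s}{4M_s},\qquad\eta_0=\frac{I_1}{2q},\qquad h=2B^2\sqrt{\eta_0}.$$

Since $I_s\le B$, the pairs $(\eta_s,I_s)$ and $(\eta_0,h)$ satisfy (16).

The set $E$ of *main links* is divided into levels, and each link $i$ receives a function $\tau_i$:

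- Level $0$ has $2q$ links with $\tau_i=\tau_{\eta_0,h}$.
- Level $s=\overline{1,S}$ has two *arms*, each an ordered list of $M_s$ links with $\tau_i=\tau_{\eta_s,I_s}$.
- Level $S+1$ has two links $g,g'$, with $\tau_g=\tau_*$ and $\tau_{g'}(y)=y$.

**(II) The network.** Let $E_s$ be the set of main links of level less than $s$. Let $A^j_{s,l}$, $l=\overline{1,M_s}$, consist of the first $l$ links of arm $j\in\{1,2\}$ of level $s$. For an error $e=f-f^*$, write $e(A)=\sum_{i\in A}e_i$. We want the network to impose the constraints

$$e(E_s\cup A^j_{s,l})\le\tfrac34I_s\quad(l\text{ odd}),\qquad e(A^j_{s,l})\ge-\tfrac18I_s\quad(l\text{ even}).\tag{17}$$

For $j=1,2$, form the family

$$\mathcal L_j=\{E\}\cup\{E_s\cup A^j_{s,l}:\ l\text{ odd}\}\cup\{A^{3-j}_{s,l}:\ l\text{ even}\},$$

where $s$ runs from $1$ to $S$. Any two members of $\mathcal L_j$ are nested or disjoint. Joining each member other than $E$ to the smallest member strictly containing it gives a tree. Take the two trees on disjoint sets of nodes. Direct each main link $i$ from the smallest member of $\mathcal L_1$ containing $i$ to the smallest member of $\mathcal L_2$ containing $i$.

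A circulation in this graph is determined by its values on $E$, which are restricted only by $e(E)=0$. Its value on the tree link above a member $A$ is $\pm e(A)$, depending on the orientation of that link.

- For a set $A$ of the first kind in (17), orient the link so that the value is $-e(A)$, and give it the flow $f_i^*=3I_s/4$.
- For a set $A$ of the second kind, orient the link so that the value is $e(A)$, and give it the flow $f_i^*=I_s/8$.

Nonnegativity of $f^*+e$ on the tree links is now exactly (17). There is no directed cycle, because all main links go from the first tree to the second.

Give every main link the flow $\Lambda$, where $\Lambda\ge\max\{B,h\}$ is arbitrary. Add an origin, a destination, and *auxiliary links* from the origin to every tree node and from every tree node to the destination. Choose their flows, all at least $\Lambda$, so that $f^*$ is conserved at the tree nodes. This determines $F$.

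All flows are at least $\varepsilon$, and for $S=0$ they are all at least $\Lambda$. Since $M_s\le3B^2/I_s$, the number of links is

$$2q+6+8\sum_{s=1}^SM_s\le2q+6+72B^2/I_1\le2q+10B^2/\varepsilon.$$

Assign level $-1$ to the auxiliary links and level $S+2$ to the tree links, with $\tau_i(y)=y$ for both kinds. For a small $\theta>0$, define

$$t_i(x)=D_i+\theta^{\operatorname{lev}(i)}\,\tau_i(x-f_i^*).\tag{18}$$

Here $D_i$ is the increment along link $i$ of a function on the nodes. We let this function grow along a topological order so fast that all $t_i(0)\ge0$. Then (1) holds and $f^*$ is the equilibrium. The constants $D_i$ do not affect $\Phi$.

**(III) The Newton step.** Say that $f$ has *state* $d\in\mathbb R^n$ if $\tau_i(y)=y-d_i$ near $y=f_i-f_i^*$ for every $i$. In this case $\Phi(f)-f^*$ is the minimizer $e^\theta$ of

$$\sum_i\theta^{\operatorname{lev}(i)}(e_i-d_i)^2,\qquad e\in\mathcal F-f^*.\tag{19}$$

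Let $\bar e$ be obtained by minimizing the sums $\sum_{\operatorname{lev}(i)=k}(e_i-d_i)^2$ successively for $k=-1,0,\dots,S+2$. We claim that $e^\theta\to\bar e$ as $\theta\to0$.

Decompose $e^\theta-\bar e$ as in (3). Take a cycle $c$ of the decomposition, and let $k$ be its lowest level. The direction $c$ is feasible at $\bar e$ and does not change the lower levels, so $\sum_{\operatorname{lev}(i)=k}c_i(\bar e_i-d_i)\ge0$. On the links of $c$ we have $c_i(e_i^\theta-\bar e_i)\ge w_c$. Hence

$$\sum_{\operatorname{lev}(i)=k}c_i(e_i^\theta-d_i)\ge w_c.$$

The direction $-c$ is feasible at $e^\theta$, and so $\sum_i\theta^{\operatorname{lev}(i)}c_i(e_i^\theta-d_i)\le0$. For $\theta\le1$, these two inequalities give $w_c\le\theta\|e^\theta-d\|_1$. The set $\mathcal F$ is bounded and does not depend on $\theta$, and the claim follows.

**(IV) The trajectory.** For $s=\overline{0,S}$, let $d^s$ equal $\eta_s$ on level $s$ and zero elsewhere. Let $d^\pm$ equal $\pm B$ on $g$ and zero elsewhere.

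For these states, $\bar e$ vanishes on the auxiliary links. We compute its other components level by level. At level $0$ we take $e_i=d_i$. At level $s=\overline{1,S}$ we use only the constraints (17) with that $s$, and at level $S+1$ only the equation $e(E)=0$. All resulting values on the main links will have modulus at most $B\le\Lambda$. The resulting circulation is therefore feasible and equals $\bar e$.

Put $J_s=e(E_s)$. At level $s=\overline{1,S}$, the partial sums $\sigma_l$ along either arm must satisfy $\sigma_l\le3I_s/4-J_s$ for odd $l$ and $\sigma_l\ge-I_s/8$ for even $l$. Three cases occur.

1. *The state is zero on level $s$, and $J_s\le3I_s/4$.* All errors on the level are zero, and $J_{s+1}=J_s$.

2. *The state is zero on level $s$, and $J_s=I_s$.* The constraints force $|\sigma_1|\ge I_s/4$ and $|\sigma_l-\sigma_{l-1}|\ge I_s/8$. All these bounds are attained when $\sigma_l=-I_s/4$ for odd $l$ and $\sigma_l=-I_s/8$ for even $l$, so this is the minimizer. Every error on the level has modulus greater than $I_s/10$. Since $M_s$ is odd, $J_{s+1}=I_s/2$.

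3. *The state is $\eta_s$ on level $s$, and $J_s=0$.* All errors on the level equal $\eta_s$, which is allowed because $M_s\eta_s=3I_s/4$. The two arms together give $J_{s+1}=3I_s/2=I_{s+1}$.

At level $S+1$ we have $e_g+e_{g'}=-J_{S+1}$, whence

$$\bar e_g=(d_g-J_{S+1})/2.\tag{20}$$

The next state on $g$ is zero if $|e_g|<B/5$, and it is $-B\operatorname{sgn}e_g$ if $|e_g|>2B/5$.

Suppose that the state is $d^{s-1}$, where $1\le s\le S+1$. The errors below level $s-1$ vanish, those on level $s-1$ equal $\eta_{s-1}$, and $J_s=I_s$. By (16), the next state on all these levels is zero.

If $s\le S$, then level $s$ is in case 2, the levels $s+1,\dots,S$ are in case 1, and $|\bar e_g|=I_s/4\le B/6$. Thus $f^*+\bar e$ has state $d^s$. If $s=S+1$, then $\bar e_g=-B/2$, and the next state is $d^+$. Finally, in the state $d^\pm$ all $J_s$ vanish and $\bar e_g=\pm B/2$, so the next state is $d^\mp$.

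Having a given state is an open condition, and only finitely many states are involved. By (III), for all sufficiently small $\theta$ the process (2) makes the same transitions:

$$d^0\to d^1\to\dots\to d^S\to d^+\to d^-\to d^+\to\cdots.$$

The mapping $\Phi$ is constant on the points of each state. Hence the process reaches an orbit of period two, and this orbit is attracting.

It remains to choose $f^0$. Let $f^0-f^*$ equal $h$ on half of the links of level $0$, $-h$ on the other half, and zero elsewhere. These links are parallel, so $f^0$ is feasible, and its state is $d^0$. Since $h\le B^3\sqrt{\varepsilon/q}$, Theorem 3 holds with $C_0=B^3$. □

Consider all networks with one origin-destination pair, at most $n$ links, delays satisfying (1), and $\min_if_i^*\ge\lambda$. Let $\rho_p(n,\lambda,L)$ be the supremum of the numbers $\delta$ such that, in each of these networks, (2) converges to $f^*$ from every $f^0\in\mathcal F$ with $\|f^0-f^*\|_p<\delta$.

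**Theorem 4.** *Let $n\ge2$, $\lambda\ge0$, $L>0$, and $1\le p\le\infty$. Put*

$$\gamma=\max\Big\{0,\frac12-\frac1p\Big\},\qquad\Delta=\frac1{Ln^{\gamma}}\min\Big\{1,\sqrt{\frac1n+L\lambda}\Big\}.$$

*Then $\Delta/102\le\rho_p(n,\lambda,L)\le C\Delta$, where $C$ is an absolute constant.*

*Proof.* Theorem 1 gives $1/\sqrt n\le2\rho_2$, and Theorem 2 gives $\min\{1,\sqrt\lambda\}\le100\rho_2$. Adding these inequalities proves the lower estimate for $p=2$. For other $p$, use $\|e\|_2\le n^\gamma\|e\|_p$.

For the upper estimate, first let $n\ge2C_0$. Apply Theorem 3 with $\varepsilon=\min\{1,2C_0/n+\lambda\}$. Take $q=1$ if $p\le2$ and $q=\lfloor n/4\rfloor$ if $p>2$. The network has at most $n$ links, and its equilibrium flows can be taken to be at least $\lambda$. The process does not converge, although

$$\|f^0-f^*\|_p\le C_0(2q)^{1/p}\sqrt{\varepsilon/q}=O(\Delta).$$

If $n<2C_0$, then $\Delta\ge1/(2C_0)$. Take only the two parallel links $g,g'$, with equilibrium flows $\max\{\lambda,B\}$ and initial error $(B/2,-B/2)$. By (20) with $J_{S+1}=0$, the error changes sign at every step. Hence $\rho_p\le B=O(\Delta)$. This proves Theorem 4. □

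**Remark.** The process of [11] for a system optimum is (2) applied to the marginal costs $\hat t_i(x)=(xt_i(x))'$. Every function $\hat t$ satisfying (1) is the marginal cost of the nonnegative increasing delay $t(x)=\int_0^1\hat t(xu)\,du$. Theorems 1–4 therefore hold for a system optimum when (1) is imposed on the marginal costs.

## 4. SEVERAL ORIGIN-DESTINATION PAIRS

For several origin-destination pairs, let $\mathcal F$ be the set of total link flows. The process (2) then updates all pairs jointly. Theorem 2 fails in this setting, even if each pair on its own has a network of two parallel routes.

**Theorem 5.** *For all $L>0$ and integers $S\ge1$, there is an acyclic network with $O(S)$ links, $3S+2$ origin-destination pairs, and delays satisfying (1), with the following properties. Each pair has exactly two routes, and they are disjoint. The equilibrium flows on all routes can be made arbitrarily large. For some $f^0\in\mathcal F$ with $\|f^0-f^*\|_1=O(2^{-S/2}/L)$, the process (2) reaches an orbit of period two.*

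*Proof.* Take node-disjoint links $c_0,g,g'$ and $a_s,b_s,c_s$, $s=\overline{1,S}$. Each pair has its own origin and destination. We name it by the amount of flow shifted from its second route to its first, and list the links on the two routes:

$$z_s:(a_sb_s\mid c_{s-1}),\quad u_s:(a_s\mid c_s),\quad v_s:(b_s\mid c_s),\quad z_{S+1}:(g\mid c_S),\quad y:(g\mid g').$$

Complete each route with connecting links of its own. The only connections between the listed links go from $a_s$ to $b_s$, so the graph is acyclic and no pair gains another route. Define $f^*$ by placing a large flow $\Lambda$ on every route. The errors are

$$e_{c_0}=-z_1,\quad e_{a_s}=z_s+u_s,\quad e_{b_s}=z_s+v_s,\quad e_{c_s}=-u_s-v_s-z_{s+1},$$

$$e_g=z_{S+1}+y,\qquad e_{g'}=-y.$$

Use the delays (18), with level $1$ for $g,g'$, level $0$ for the other listed links, and level $2$ for the connecting links. Put $\eta=2^{-S}B$ and $h=2B^2\sqrt\eta$, so that (16) holds. Let $\tau_{c_0}=\tau_{\eta,h}$ and $\tau_g=\tau_*$, and let every other $\tau_i$ be the identity.

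The errors of level $0$, together with $y$, are linear coordinates on the space of shifts. Write the stationarity equations of (19) in these coordinates, and divide the equation for $y$ by $\theta$. As $\theta\to0$, the equations tend to the nonsingular system

$$e_i=d_i\ \text{ on level }0,\qquad e_g-d_g=e_{g'}.$$

Their solutions therefore converge to its solution, and they are feasible for large $\Lambda$. The state vanishes on $a_s,b_s,c_s$ for $s\ge1$. In the limit we thus have $z_{s+1}=2z_s$, and so

$$e_{c_0}=d_{c_0},\qquad e_g=(d_g-2^Sd_{c_0})/2.$$

Start with $z_1=h$ and all other shifts zero. Then $\|f^0-f^*\|_1=8h=O(2^{-S/2})$, and the state is $d_{c_0}=\eta$, $d_g=0$. In the limit, the first step gives $e_{c_0}=\eta$ and $e_g=-B/2$. For small $\theta$, the next state is therefore $d^+$. After that, $d^+$ and $d^-$ alternate as in Theorem 3. □

## CONCLUSION

For one origin-destination pair and delays satisfying (1), we have found the worst-case radius of convergence of the fixed point method, up to absolute constants, in every $\ell_p$-norm. A Euclidean radius of order $1/L$ is guaranteed for parallel routes and for every network whose links all carry equilibrium flow at least $1/L$. Without a load condition the worst-case radius has order $1/(L\sqrt n)$, and with many origin-destination pairs it can be exponentially small. Our examples use nonconvex delays with widely different slopes. We have not determined whether the same losses occur for BPR delays.
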